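# Log-Precision Transformers Need More Than Three Nested Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill and Sabharwal (2023) showed that every log-precision transformer classifier is equivalent to a sentence of first-order logic with majority, $\mathsf{FO(M)}$. They conjectured that two nested quantifiers always suffice. We prove that three do not suffice, even if the logic is given arbitrary numerical predicates. When index arithmetic is confined to comparisons, as in the usual syntax, four do not suffice. Both bounds are unconditional and hold for one five-layer encoder with fixed weights. They also hold, respectively, for decoders with four and five layers of uniform attention, whose quantifier depth we determine exactly. Excluding every constant depth would separate uniform $\mathsf{TC}^0$ from $\mathsf P$.

> The token $(\ell,\delta)$ adds $\delta$ to counter $\ell$, unless counter $\ell-1$ is negative. A string is accepted if the last counter ends nonnegative.
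>
> $(1,-1)\,(2,-1)\,(1,+1)$ ✓   $(1,-1)\,(1,+1)\,(2,-1)$ ✗

*Figure 1: A cascade of two counters. A transformer needs at most one layer per counter. For four and five counters, we show that a sentence needs one nested quantifier per counter.*

## 1 Introduction

Translating a transformer into logic is most informative when the resulting sentence is simple. *How deeply must its quantifiers be nested?*

Merrill and Sabharwal (2023) give a translation into $\mathsf{FO(M)}$ whose quantifier depth grows with the transformer. They conjecture that it can be improved to depth two. We show that this improvement is impossible, and that weaker ones are too.

**Theorem 1** (Informal version of Theorem 2). *Some log-precision transformer is not equivalent to any $\mathsf{FO(M)}$ sentence of quantifier depth three, whatever numerical predicates are added. If arithmetic occurs only in comparisons, it is not equivalent to any sentence of depth four.*

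**Lower bounds.** A sentence of depth $q$ unrolls into $q$ layers of threshold gates with fan-in $n$, separated by Boolean operations of constant size. For $q=2$, classical circuit methods are available (Håstad and Goldmann, 1991). For $q=3$ there are about $n^2$ gates. To our knowledge, the best published bound for a function in $\mathsf P$ against depth-three majority circuits is about $n^{3/2}$ gates (Kane and Williams, 2016). The super-quadratic bound of Chen, Tal and Wang (2026) concerns depth two and a function in $\mathsf{E^{NP}}$. On the logical side, Yang, Cadilhac and Chiang (2025) prove a full depth hierarchy, but for a two-variable logic without addition or $\mathsf{bit}$.

Our proof builds on the restriction and counting method of Kane and Williams. We need superpolynomially small correlation, whereas their average-case bound gives inverse-polynomial correlation. Chen, Santhanam and Srinivasan (2018) obtain exponentially small correlation for circuits with slightly superlinearly many wires. We obtain the bound we need by counting vertices of slices of the cube. We gain a further quantifier by encoding the input so that the innermost quantifier sees almost none of it.

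**Mechanistic interpretability.** Merrill and Sabharwal propose $\mathsf{FO(M)}$ as a language for programs extracted from transformers. Our decoders show that exact extraction may have to spend a quantifier on every layer, even when all attention is uniform.

**Contributions.** We prove the following:

1. A cascade of $d$ counters has a $d$-layer decoder and a sentence of depth $d$ (Proposition 1).
2. This depth is optimal for $d=4$, even with arbitrary numerical predicates, and for $d=5$ in the usual syntax. Both lower bounds also hold for an encoder (Theorem 2).
3. Deciding whether any fixed depth suffices would settle an open question in circuit complexity, whichever the answer (Proposition 2).

## 2 Preliminaries: Transformers and Quantifier Depth

Logarithms are base two, and $\tilde O$ hides powers of $\log n$. Implied constants may depend on the sentence or transformer under discussion, but never on the input or the values of free variables.

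### 2.1 Transformers

We use the model of Merrill and Sabharwal (2023, Definitions 1–2 and Appendix C). It has fixed weights, softmax attention, ReLU feedforward blocks and pre-norm. Layer norm centers a vector and divides it by its Euclidean norm. The additive positional encoding is computable from the position and the length $n$ in time $O(\log n)$. The output is the sign of an affine function of the normalized last state.

Arithmetic uses $O(\log n)$-bit floats, with a constant fraction of the bits in each of the mantissa and the exponent. An *encoder* has unmasked attention, and a *decoder* has causal attention. Their upper bound covers both.

### 2.2 First-Order Logic with Majority

An *index* is built from variables, $1$ and $n$ by addition and subtraction. The atoms are token predicates $\sigma(i)$, comparisons of indices, and $\mathsf{bit}(i,j)$, which gives the $j$-th bit of $i$. Token predicates are false outside $[1,n]$. Formulas use Boolean connectives and the quantifiers $\exists,\forall,\mathsf M$. The *depth* of a formula is its maximum number of nested quantifiers.

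Merrill and Sabharwal also derive counting, threshold and conditional majority quantifiers. The last, $\mathsf Mi:\phi\,[\psi]$, says that $\psi$ holds for at least half of the $i$ satisfying $\phi$. We count each of these as a single quantifier. This strengthens our lower bounds, and our matching upper bounds use it.

We consider two variants of the syntax:

* With *arbitrary numerical predicates*, any relation on indices that depends only on $n$ is an atom.
* A formula is *plain* if the arguments of token predicates and $\mathsf{bit}$ are variables, $1$ or $n$. Comparisons may still involve arbitrary indices.

Plain formulas include the original logic of Barrington, Immerman and Straubing (1990), together with addition. Having infinitely many atoms is what makes the question nontrivial, since a finite relational signature has only finitely many inequivalent sentences of each depth.

## 3 Counter Cascades Need at Most One Quantifier per Layer

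**Definition 1.** The language $\mathrm{Casc}_d$ has a blank token, tokens $(\ell,\pm1)$ for $1\le\ell\le d$, and tokens $(\ell,\pm\omega)$ for $2\le\ell\le d$. Counters $c_1,\dots,c_d$ start at zero. The token $(\ell,\delta)$ adds $\delta$ to $c_\ell$ if $\ell=1$ or $c_{\ell-1}\ge0$, and is skipped otherwise. A string is accepted if $c_d\ge0$ at the end.

Here $\omega$ is any integer greater than $n$. The signs of the counters do not depend on its choice. Cascades are close to the counting programs that Yang and Chiang (2024) compile into transformers.

**Proposition 1.** *$\mathrm{Casc}_d$ is recognized by a $d$-layer log-precision decoder with one uniform head per layer. It is defined by a plain sentence of depth $d$.*

*Proof.* The decoder is in Appendix C.2. We define a formula $\nu_\ell(i)$ of depth $\ell$ saying that $c_\ell\ge0$ after position $i$. Let $\nu_0$ be true, and put
$$E_\delta(j)=j\le i\wedge(\ell,\delta)(j)\wedge\nu_{\ell-1}(j),\qquad G_\delta=\mathsf Mj:(E_\delta\vee E_{-\delta})\,[E_\delta].$$
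Then $\nu_1=G_1$, and $\nu_\ell=G_\omega\wedge(\neg G_{-\omega}\vee G_1)$ for $\ell\ge2$. The sentence is $\nu_d(n)$. ∎

## 4 Main Result: Lower Bounds on Quantifier Depth

**Theorem 2.**

1. *No sentence of depth at most three defines $\mathrm{Casc}_4$, even with arbitrary numerical predicates.*
2. *No plain sentence of depth at most four defines $\mathrm{Casc}_5$.*
3. *Both lower bounds hold for the language of a five-layer log-precision encoder with one head per layer.*

*In each case, every such sentence errs at every sufficiently large length.*

We do not prove that the required depth is unbounded. The following observation explains what stands in the way.

**Proposition 2** (Proof in Appendix B.2). *If a fixed quantifier depth suffices for all log-precision transformers, then nonuniform $\mathsf{TC}^0$ collapses to a fixed circuit depth. If none suffices, then $\mathsf{FO(M)}\ne\mathsf P$.*

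## 5 Preliminaries for Proving Theorem 2

### 5.1 The Lookup Function

For large $n$, put
$$L=\lfloor n^{1/4}\rfloor,\quad b=\lfloor0.45\log n\rfloor,\quad N=4^b=\Theta(n^{0.9}),\quad r=\lceil\log^8n\rceil,\quad m=2br.$$
Let $x$ consist of $m$ *blocks* of $L$ bits, and let $y(x)\in\{0,1\}^m$ list their parities. Let $z$ consist of tables $z_1,\dots,z_r\in\{0,1\}^N$. For a bijection $\pi:\{0,1\}^m\to[N]^r$, define
$$F(z,x)=(-1)^{\sum_{t=1}^r z_t[\pi_t(y(x))]}.$$
This is a product of the functions of Andreev (1987). The product plays the role of the error-correcting code in Komargodski and Raz (2013).

### 5.2 Encodings

Let $K=\lfloor n^{0.65}\rfloor$, and let $\Lambda=\tilde O(1)$ be a positive multiple of 64. For integers $1\le a\le n^{0.3}$, *slot* $a$ consists of the 64 positions starting at
$$s_a=\Lambda(Ka+a^2)+o_a,$$
where the offset $o_a\in[0,\Lambda)$ is a multiple of 64. Slots are disjoint and lie in $[K,n/2]$. The quadratic spacing follows the Sidon sets of Erdős and Turán (1941).

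**Definition 2.** An *encoding* into a language specifies, for each large $n$, a bijection $\pi$, some slots, and strings $w(z,x)$ of length $n$, such that:

1. the contents of each chosen slot depend on one bit of $x$;
2. all other tokens depend only on $z$;
3. $w(z,x)$ is in the language exactly when $F(z,x)=1$.

The encoding is *balanced* if every chosen slot carries a Thue–Morse pattern. That is, its odd offsets hold fixed tokens, and its token at offset $2e$ depends only on the XOR of the slot's bit with the five bits of $e$.

### 5.3 Small Circuits

A *term* is a conjunction of $O(1)$ halfspaces in $x$. A *gate* is a threshold function of $O(n)$ terms. All weights are arbitrary reals. A *small circuit* is any function of $O(\log n)$ gates with values in $[-1,1]$.

## 6 Proof of Theorem 2

Our transformers compute $F$ on encoded inputs, while small circuits cannot even correlate with it.

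**Lemma 1** (Proof in Appendices B.1 and C.3). *There is an encoding into $\mathrm{Casc}_4$. There are balanced encodings into $\mathrm{Casc}_5$ and into the language of a five-layer encoder with one head per layer.*

**Lemma 2** (Proof in Appendix A). *For every $\pi$ and every choice of a small circuit $C_z$ for each $z$,*
$$\big|\mathbb E_{z,x}[F(z,x)C_z(x)]\big|\le2^{-\Omega(\log^3n)}.$$

It remains to extract a correlated small circuit from a shallow sentence.

### 6.1 Simulating Inner Quantifiers with Halfspaces

A *test* is an inequality $\sum_{i=1}^n(\chi(i)-\chi'(i))\ge\theta$, where $\chi,\chi'$ are formulas and $\theta$ is an integer with $|\theta|\le n+1$. Each of our quantifiers is a Boolean combination of at most two tests. Hence, once its free variables are fixed, a formula of depth at most $q+1$ is a Boolean combination of $O(1)$ tests on formulas of depth at most $q$.

Fix an encoding, the tables $z$, and all free variables except $i$. Call $\chi(i)$ *local* if there are $O(1)$ functions $\alpha i+t$ such that, for every $i$, the value $\chi(i)$ depends only on the bits of slots within distance $O(1)$ of these points. The slopes $\alpha$ must come from a finite set of rationals determined by $\chi$. Quantifier-free formulas are local, even with arbitrary numerical predicates. Boolean combinations preserve locality.

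**Lemma 3.** *A test on local formulas is a Boolean function of $O(1)$ halfspaces in $x$.*

*Proof.* Pool the functions $\alpha i+t$ of both formulas. Call a slot exceptional if it is near one of slope zero. Also call distinct slots $a,a'$ exceptional if, for the same $i$, they are near points $\alpha i+t$ and $\alpha'i+t'$ with nonzero slopes.

We claim there are $O(1)$ exceptional slots. For a fixed pair of functions, $\alpha's_a-\alpha s_{a'}$ lies in a fixed interval of length $O(1)$. Clear denominators in $\alpha,\alpha'$. Then the integer
$$K(\alpha'a-\alpha a')+(\alpha'a^2-\alpha a'^2)$$
takes $O(1)$ values. The second bracket is $o(K)$, so the two brackets take $O(1)$ pairs of values $(t_1,t_2)$. Eliminating $a$ gives
$$\alpha(\alpha-\alpha')a'^2+2\alpha t_1a'+t_1^2-\alpha't_2=0.$$
This has at most two solutions unless $\alpha=\alpha'$ and $t_1=0$, which would force $a=a'$. The claim follows.

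Fix the bits of the exceptional slots. Each summand now depends on at most one bit, so the test is a halfspace. There are $O(1)$ ways to fix these bits, and each bit is itself a halfspace. ∎

**Lemma 4.** *Under a balanced encoding, a plain formula of depth at most one with at most three free variables is local in each of them.*

*Proof.* It suffices to consider a count $\sum_j\chi(j)$ with $\chi$ plain and quantifier-free. As $j$ varies, its comparisons change value only at $O(1)$ points of the form $\alpha i+t$. Add the positions read by token predicates that do not involve $j$.

Flip a bit of $x$ none of whose slots is near these points. This can change $\chi(j)$ only for $j$ in one of its slots. On such a slot the comparisons are constant. Atoms $\mathsf{bit}(\cdot,j)$ and $\mathsf{bit}(\cdot,n)$ are false, because $j\ge K$. Thus $\chi(j)$ depends only on the token at $j$ and on at most four bits of $j$, indexed by $1$ and the free variables.

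Write the even offsets as $2e$. One of the five bits of $e$ is not read. Flipping that bit permutes the even offsets and exchanges the two Thue–Morse patterns. So the slot contributes the same amount to the count for either value of its bit. ∎

### 6.2 Removing the Outermost Quantifier

*Proof of Theorem 2.* Take the appropriate encoding from Lemma 1. Suppose a sentence of one of the stated kinds is correct at a large length $n$.

Expand it into three levels of tests. The formulas inside the innermost tests are local: they are quantifier-free at depth three, and Lemma 4 applies at depth four. By Lemma 3, each formula inside a middle test is a sum of $O(1)$ terms. Each middle test is therefore a gate, and each formula inside an outermost test is a function of $O(1)$ gates.

Let there be $c\ge1$ outermost tests. For the $a$-th, define the odd integer
$$X_a=2\sum_i(\chi_a(i)-\chi'_a(i))-2\theta_a+1.$$
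Then $F=B(\operatorname{sgn}X_1,\dots,\operatorname{sgn}X_c)$ for some $B:\{\pm1\}^c\to\{\pm1\}$.

We combine the tests as in Beigel, Reingold and Spielman (1995). Choose $h=O(\log n)$ with $|X_a|\le2^h$, and put $p(t)=\prod_{e=0}^h(t+2^e)^2$. For $1\le t\le2^h$ we have $p(t)\ge1$ and $p(t)\ge9p(-t)\ge0$. The factor 9 comes from an $e$ with $2^e\le t\le2^{e+1}$. Define
$$\Phi=\sum_{\sigma\in\{\pm1\}^c}B(\sigma)\prod_{a=1}^cp(\sigma_aX_a)^c.$$
The product with the true signs is at least 1, and is at least $9^c$ times each other product. Hence $F\Phi\ge1-(2/9)^c\ge1/2$ for all $z,x$.

As a polynomial in the values $\chi_a(i)$ and $\chi'_a(i)$, $\Phi$ has degree $O(\log n)$. Its coefficients do not depend on $z,x$, and their absolute values sum to $2^{O(\log^2n)}$. For each $z$, every monomial is a small circuit. Lemma 2 gives
$$\tfrac12\le\mathbb E[F\Phi]\le2^{O(\log^2n)-\Omega(\log^3n)},$$
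which is false for large $n$. ∎

## 7 Conclusion

The translation of transformers into $\mathsf{FO(M)}$ cannot be improved to depth two or three, or to depth four in the plain syntax. For our two decoders, one quantifier per layer is optimal.

The next open case is depth four with arithmetic inside token predicates and $\mathsf{bit}$. There, Lemma 4 fails, because one quantifier can correlate the string with a shift of itself. We conjecture that the depth of $\mathrm{Casc}_d$ tends to infinity with $d$.

## A Small Circuits Do Not Correlate with the Lookup Function

We use two standard facts.

* **Warren's bound** (see Goldberg and Jerrum, 1995). Any $P$ real polynomials of degree at most $d\ge1$ in $t$ variables realize at most $(22dP)^t$ sign vectors in $\{-,0,+\}^P$.
* **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $f$ of degree at most $r$ in independent uniform signs satisfies $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for $q\ge2$.

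### A.1 Slices of the Cube Have Few Vertices

Let $A$ be a real $k\times D$ matrix, with $k\le D$, all of whose square submatrices are invertible. Write $A_I$ for its columns in $I$, and put $\tau=\sqrt{2Dk\ln D}$.

Call a coordinate *fractional* if it is neither 0 nor 1. Call $v\in\mathbb R^k$ *generic* if, for each $j\le k$, every solution of the first $j$ equations of $Au=v$ has at least $j$ fractional coordinates. Almost every $v$ is generic. O'Neil (1971) proved the sharp form of the next lemma for $k=1$.

**Lemma 5.** *For generic $v$, at most $2^D(\tau+1)^k$ points $u\in[0,1]^D$ with exactly $k$ fractional coordinates satisfy $Au=v$.*

*Proof.* Let $V_j$ consist of the points of the cube that have exactly $j$ fractional coordinates and satisfy the first $j$ equations. Then $|V_0|=2^D$.

Consider a $j$-dimensional face with free coordinates $I$. The first $j-1$ equations define a line in its affine hull. Orient the line so that $(Au)_j$ increases. Its direction $d^I\in\mathbb R^I$ depends only on $I$, and has no zero entry because the minors are nonzero.

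By genericity, the line either misses the face or crosses it in a segment with two endpoints in $V_{j-1}$. An endpoint $u$ with $u_i\in\{0,1\}$, where $i\in I$, is the head if $(2u_i-1)\operatorname{sgn}d_i^I=1$, and the tail otherwise. No endpoint has $(Au)_j=v_j$. The face contains a point of $V_j$, necessarily unique, exactly when $(Au)_j>v_j$ holds at the head but not at the tail.

Write $J(u)$ for the set of fractional coordinates of $u$. Summing over faces gives
$$|V_j|=\sum_{\substack{u\in V_{j-1}\\(Au)_j>v_j}}\ \sum_{i\notin J(u)}(2u_i-1)\operatorname{sgn}d_i^{J(u)\cup\{i\}}.$$
For each fixed $J(u)$, Hoeffding's inequality shows that the inner sum exceeds $\tau$ for at most a $D^{-k}$ fraction of the Boolean assignments to the other coordinates. It never exceeds $D$, and there are at most $D^{j-1}$ choices of $J(u)$. Thus $|V_j|\le\tau|V_{j-1}|+2^D$, and induction finishes the proof. ∎

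**Lemma 6.** *For every $v\in\mathbb R^k$ and integer $\rho\ge1$, with $x$ uniform in $\{0,1\}^D$,*
$$\sum_{|I|=k}\Pr\big[\|A_I^{-1}(Ax-v)\|_\infty\le\rho\big]\le\big(8(2\rho+3)(\tau+1)\big)^k.$$

*Proof.* Let $H\subseteq[D]$ be uniformly random, and let $x'$ be an independent copy of $x$. Fix $I$, and let $a_i$ be the columns of $A_I^{-1}A$. Put
$$X=\sum_{i\in H\setminus I}x_ia_i,\qquad Y=A_I^{-1}v-\sum_{i\notin H\cup I}x_ia_i.$$
The event in the lemma implies $\|X-Y\|_\infty\le\rho+1$. This leaves $(2\rho+3)^k$ possibilities for $\lfloor X\rfloor-\lfloor Y\rfloor$.

Given $H$, the vectors $\lfloor X\rfloor$ and $\lfloor Y\rfloor$ are independent. Since $pq\le(p^2+q^2)/2$, each value of their difference has probability at most the mean of their two collision probabilities. Averaging over $H$, and using the symmetry between $H$ and its complement, bounds the $I$-th summand by $(2\rho+3)^kp_I$, where
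$$p_I=\Pr[\|Z_I\|_\infty<1],\qquad Z_I=\sum_{i\in H\setminus I}(x'_i-x_i)a_i.$$

Choose $\xi\in\mathbb R^k$ so that $A_Hx'_H+\xi$ is generic for $A_H$, for all $x'$ and all $H$ with $|H|\ge k$. Take it small enough that adding $A_I^{-1}\xi$ preserves each of the finitely many strict inequalities $\|Z_I\|_\infty<1$.

When $I\subseteq H$, the solution of $A_Hu=A_Hx'_H+\xi$ that agrees with $x$ on $H\setminus I$ has
$$u_I=x'_I+Z_I+A_I^{-1}\xi.$$
Let $E_I$ be the event that $I\subseteq H$ and $u_I\in(0,1)^I$. If $\|Z_I\|_\infty<1$, then by genericity one choice of $x'_I$ puts $u_I$ in $(0,1)^I$. Since $H\cap I$ and $x'_I$ are independent of $Z_I$, we get $\Pr[E_I]\ge4^{-k}p_I$.

For fixed $H$ and $x'$, Lemma 5 gives
$$\sum_I\Pr_x[E_I]\le 2^{|H|}(\tau+1)^k/2^{|H|-k}.$$
Hence $\sum_Ip_I\le8^k(\tau+1)^k$. ∎

### A.2 Random Subcubes Split into Few Simple Pieces

Choose a set $J$ containing one uniformly random coordinate from each block, and choose $x$ uniformly. Let $Q$ be the subcube of points agreeing with $x$ outside $J$. The block parities identify $Q$ with $\{0,1\}^m$. They differ from $x_J$ only by complementing some coordinates. Set $k=\lceil\log^3n\rceil$.

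**Lemma 7.** *There is a family $\mathcal P$ of at most $2^N$ subsets of $\{0,1\}^m$ with the following property. For every small circuit $C$, each $Q$ can be partitioned into a remainder and $2^{O(\log^7n)}$ members of $\mathcal P$, on each of which $C$ is constant. The expected density of the remainder is at most $2^{1-k}$.*

*Proof.* Give each term its own copies of its halfspaces. Add dummy halfspaces so that their number $S$ satisfies $n\le S=O(n\log n)$. Write each as $g(x)>0$, where $g(x)=\langle w_g,x\rangle-v_g$. By a perturbation, we may assume that no $g$ vanishes on the Boolean cube and that all minors of the weight matrix are nonzero.

Put $M=\lfloor n^{0.12}\rfloor$ and $T=\lfloor n^{0.89}\rfloor$. As in ε-net arguments (Haussler and Welzl, 1987), sample a uniformly random set $R$ of $M$ halfspaces.

*Step 1: choosing a basis.* Let $\bar w_g$ be the restriction of $w_g$ to $J$, and put
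$$u_g=3\sqrt m\,\bar w_g/|g(x)|.$$
Among subsets of $R$ of size at most $k$, let $B(x)$ be the first that maximizes the volume of the parallelepiped spanned by its vectors $u_g$. The empty set has volume 1. Call $x$ *good* if $|B(x)|<k$ and at most $T$ of the $S$ vectors $u_g$ are at distance greater than 1 from the span of those in $B(x)$.

Suppose $B(x)=B$ with $|B|=k$. Deleting an element does not increase the volume, so each of its vectors is at distance at least 1 from the span of the others. The dual basis vectors $u_g^*$ therefore have norm at most 1. The vector
$$e=3\sqrt m\sum_{g\in B}\operatorname{sgn}(g(x))\,u_g^*$$
satisfies $\|e\|_1\le3mk$ and $A_Je=Ax-v$, where $A$ and $v$ collect the weights and thresholds in $B$.

Choose $I\subseteq J$ of size $k$ maximizing $|\det A_I|$. By Cramer's rule, the entries of $A_I^{-1}A_J$ have magnitude at most 1. So $\|A_I^{-1}(Ax-v)\|_\infty\le3mk$.

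A fixed $I$ lies in $J$ with probability at most $L^{-k}$, independently of $x$. Lemma 6, with $D=mL$, now gives
$$\Pr[|B(x)|=k]\le\left(\frac{8M(6mk+3)(\tau+1)}{L}\right)^k\le2^{-k},$$
because the base is $\tilde O(M/\sqrt L)=\tilde O(n^{-0.005})$.

If $|B(x)|<k$, no member of $R$ is at distance greater than 1 from the span, since adding it would increase the volume. Fix $J$ and $x$. The probability that some set of fewer than $k$ halfspaces has more than $T$ distant vectors, all missed by $R$, is at most
$$S^k\exp(-TM/S)\le2^{-k}.$$
We can therefore fix $R$ so that $x$ is good with probability at least $1-2^{1-k}$.

*Step 2: forming the pieces.* Fix $Q$ and $B\subseteq R$ with $|B|<k$. Let $W=\operatorname{span}\{\bar w_g:g\in B\}$. On $Q$, write each of the $S$ functions as
$$g(x)=g^\parallel(x)+\langle w_g^\perp,x_J\rangle,$$
where $w_g^\perp\perp W$ and $g^\parallel$ is an affine function of the projection of $x_J$ onto $W$. Put $d_g=\sqrt m\,\|w_g^\perp\|_2$.

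Wherever $|g^\parallel|>d_g$, the functions $g$ and $g^\parallel$ have the same sign. If $u_g$ is within distance 1 of $W$, then $3d_g\le|g(x)|$. Since $g(x)\neq0$, this gives $|g^\parallel(x)|>d_g$.

Take a box in $W$ containing the projection of $Q$, and cut it by the at most $2S$ hyperplanes $g^\parallel=\pm d_g$. The resulting complex has at most $(2S+2k)^k$ vertices. Triangulating it without new vertices partitions the box into at most $(2S+2k)^{k^2}$ relatively open simplices.

A *cell* consists of the $x\in Q$ with $B(x)=B$ whose projection lies in a given simplex. Keep the cells containing a good point, and let everything else be the remainder. The remainder contains no good point.

On a kept cell, all but $T$ halfspaces are constant. Each gate thus agrees there with a threshold function of at most $T$ terms. Split the cell according to the values of the $O(\log n)$ gates. The circuit is constant on each resulting piece. Over all $B$, there are $2^{O(k^2\log n)}=2^{O(\log^7n)}$ pieces.

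*Step 3: counting all possible pieces.* Let $\mathcal P$ contain every piece arising from any small circuit and any $Q$. Each is an intersection of three sets.

1. The first is $\{x:B(x)=B\}$. Comparing two squared volumes at a point, after clearing denominators, tests the sign of a polynomial of degree at most $4k$. Its variables are the $M(m+1)$ coefficients of the sampled functions on $Q$. There are at most $2^m(M+1)^{2k}$ comparisons, so Warren's bound leaves $2^{\tilde O(M)}$ possible sets.
2. The second is the preimage of a simplex, which is an intersection of at most $2k$ halfspaces. There are $2^{O(m^2)}$ halfspaces on $\{0,1\}^m$, and hence $2^{\tilde O(1)}$ such sets.
3. The third specifies the values of $O(\log n)$ threshold functions of at most $T$ terms. There are $2^{\tilde O(T)}$ choices of terms. For each choice, Warren's bound leaves $2^{\tilde O(T)}$ choices of threshold functions.

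Thus $\log|\mathcal P|=\tilde O(n^{0.89})\le N$. ∎

### A.3 Proof of Lemma 2

For $Y\in\mathcal P$, put
$$f_Y(z)=2^{-m}\sum_{y\in Y}\prod_{t=1}^r(-1)^{z_t[\pi_t(y)]}.$$
Distinct $y$ give distinct monomials of degree $r$, so $\|f_Y\|_2\le2^{-m/2}=N^{-r/2}$. Hypercontractivity with $q=N/16$ gives $\|f_Y\|_q\le4^{-r}$. By Markov's inequality, $|f_Y|>2^{-r}$ with probability at most $2^{-rN/16}$.

Hence all but a $2^{N-rN/16}$ fraction of the $z$ satisfy $|f_Y(z)|\le2^{-r}$ for every $Y\in\mathcal P$. For such $z$, apply Lemma 7 to $C_z$ and average over $Q$:
$$|\mathbb E_x[F(z,x)C_z(x)]|\le2^{1-k}+2^{O(\log^7n)}2^{-r}=2^{-\Omega(\log^3n)}.\qquad∎$$

## B Omitted Proofs for Cascades

### B.1 Cascades Compute the Lookup Function

**Sweeps.** Suppose the counters below $\ell$ are nonnegative. Let $G$ be an integer function on $[0,V]$, extended by zero, and let $\delta\in\{1,\omega\}$. A *sweep* of counter $\ell$ is the following string. For $v=0,\dots,V+1$, write $G(v)-G(v-1)$ copies of $(\ell+1,\delta)$, followed by $(\ell,-1)$. A negative number of copies means copies of $(\ell+1,-\delta)$. Finally, restore $c_\ell$ with $V+2$ tokens $(\ell,+1)$.

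The copies for $v$ are executed exactly when $v$ is at most the initial value of $c_\ell$. If that value is in $[0,V]$, the sweep adds $\delta G(c_\ell)$ to $c_{\ell+1}$. If $c_\ell$ has a nonzero $\omega$-component, either all copies or none are executed, and the sweep adds zero.

Now suppose $c_2=v_0+v_0'\omega$ with $v_0,v_0'\in[0,V]$. For $v'=0,\dots,V$, write the sweep for $G(\cdot,v')$ with $\delta=1$, followed by $(2,-\omega)$. Then restore $c_2$. Only $v'=v_0'$ contributes, so this *double sweep* adds $G(v_0,v_0')$ to $c_3$.

**Four counters.** Take $\Lambda=64$ and $o_a=0$. Block $q\in[m]$ uses slots $q\lceil n^{0.26}\rceil+1,\dots,q\lceil n^{0.26}\rceil+L$. A slot contains one token $(1,+1)$ if its bit is 1, and is otherwise blank. Each block is followed by at least $n^{0.91}$ free positions. Divide the blocks into $r$ consecutive groups of $2b$, and fill the gaps as follows.

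1. After block $e=0,\dots,2b-1$ of a group, sweep $c_1$ with $G(v)=2^{e\bmod b}(v\bmod2)$ and $V=mL$. Use $\delta=1$ if $e<b$, and $\delta=\omega$ otherwise.
2. After group $t$, double-sweep $c_2$ with $G(v,v')=z_t[v\bmod2^b,\,v'\bmod2^b]$ and $V=r2^b$, viewing $z_t$ as a square array.
3. At the end, sweep $c_3$ with $G(v)=-(v\bmod2)$, $V=r$ and $\delta=1$.

These strings have length $\tilde O(n^{0.9})$, so they fit. All other positions are blank.

The table addresses are obtained from $y(x)$ by taking prefix parities, reading them as $r$ pairs of $b$-bit numbers, and taking prefix sums modulo $2^b$. Each step is a bijection, and their composition is $\pi$. The final value of $c_4$ is $0$ if $F=1$, and $-1$ otherwise.

**Five counters.** Raise the level of every token outside the slots by one. At offset $2e$ of a slot, write $(1,+1)$ if the XOR of its bit with the bits of $e$ is 1, and $(1,-1)$ otherwise. Write $(2,+1)$ at offset 1, and leave the other odd offsets blank.

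Then $c_1=0$ outside the slots, and a slot increments $c_2$ exactly when its bit is 1. So $c_2,\dots,c_5$ behave as the four counters above, and the encoding is balanced. ∎

### B.2 Proof of Proposition 2

Every nonuniform $\mathsf{TC}^0$ language has polynomial-size layered formulas of some constant depth $d$, with unweighted monotone threshold gates over literals. For a node $g$ at level $\ell$, we build strings $w_g^\pm$. When started with $c_1=\dots=c_\ell=0$, they add $\pm g$ to $c_{\ell+1}$ and restore the lower counters.

For a literal, use $(1,\pm1)$ if it is true and a blank otherwise. For a gate with children $g'$ and threshold $\theta$, use
$$\Big(\prod_{g'}w_{g'}^+\Big)(\ell,-1)^\theta\,(\ell+1,\pm1)\,(\ell,+1)^\theta\Big(\prod_{g'}w_{g'}^-\Big).$$
At the root, stop after $(d,-1)^\theta$. This is a reduction to $\mathrm{Casc}_d$ of polynomial length, in which each token depends on at most one input bit. A sentence of depth $q$ for $\mathrm{Casc}_d$ then gives polynomial-size threshold circuits of depth $O(q)$, independently of $d$.

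For the second claim, suppose $\mathsf{FO(M)}=\mathsf P$. Consider two-track strings whose second track describes a machine that accepts the first within $n^4$ steps. This language has a sentence $\phi$. A log-precision transformer performs $O(n^2)$ operations on $O(\log n)$-bit numbers, so some machine simulates it within that time for large $n$. Write the machine's description into $\phi$ using comparisons with constants. Handle the finitely many short strings by a quantifier-free formula. The depth remains that of $\phi$. ∎

## C Transformer Constructions

### C.1 Building Blocks

**Layer norm.** Let $\varepsilon=n^{-O(1)}$ be a small power of two. Each state has a *large part*, supplied by the positional encoding, with coordinate sum zero and norm exactly $1/\varepsilon$. The rest consists of *registers* of magnitude $O(1)$, each stored together with its negative. Layer norm therefore multiplies the state by $\varepsilon(1+O(\varepsilon^2))$.

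Initial registers hold the one-hot token, the number 1, and the positional constants named below. Each sublayer writes into fresh registers.

**Switches.** Let $0\le t\le\theta\le1/4$ and $a\le1/2$, and let $\iota$ be a token indicator. The expression
$$\mathrm{ReLU}(a+\theta+t+\iota-1)-\mathrm{ReLU}(a+\theta+\iota-1)\tag{1}$$
equals $t$ if $\iota=1$ and $a\ge-\theta$. It equals zero if $\iota=0$ or $a\le-2\theta$. It is positively homogeneous in the registers, so a feedforward block computes it multiplied by $\varepsilon(1+O(\varepsilon^2))$.

**Rounding.** We analyze both constructions over the reals. They have constant depth, polynomially bounded values and bounded attention logits. All divisors and square-root arguments are bounded away from zero. Rounding to $p$ bits thus changes the output by $n^{O(1)}2^{-\Omega(p)}$. On the inputs we use, the decision margin is $n^{-O(1)}$, so a sufficiently large $p=O(\log n)$ preserves the answer.

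### C.2 The Decoder

Let $\zeta=\Theta(1/n)$ be a power of two with $\zeta n$ at most a sufficiently small constant. Put
$$\varepsilon=\zeta^2,\quad\omega=1/\varepsilon,\quad\mu_1=1,\quad\theta_\ell=\varepsilon\zeta\mu_\ell,\quad\mu_{\ell+1}=\varepsilon^2\theta_\ell.$$
The large part is $(1,1,-1,-1)/(2\varepsilon)$. All positional constants are powers of two, computable in time $O(\log n)$.

Let $\Delta_j^\ell$ be the change in $c_\ell$ at position $j$. We maintain that before layer $\ell$, a register holds $\mu_\ell\Delta_j^\ell(1+O(\varepsilon^2))$. The token embedding provides this for $\ell=1$.

Since $|\Delta_j^\ell|\le1/\varepsilon$, a uniform causal head writes
$$a_i=\varepsilon\mu_\ell\big(c_\ell(i)/i+O(\varepsilon)\big),$$
where $c_\ell(i)$ is the counter after position $i$. Thus $a_i\ge-\theta_\ell$ if $c_\ell(i)\ge0$, and $a_i\le-2\theta_\ell$ otherwise.

For each token $(\ell+1,\delta)$, apply (1) with $a=a_i$, $\theta=\theta_\ell$ and $t=\varepsilon\theta_\ell|\delta|$, and multiply by the sign of $\delta$. The sum of the results is the register required for layer $\ell+1$. After layer $d$, output the sign of $a_n+\frac32\theta_d$. This completes Proposition 1. ∎

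### C.3 The Encoder

Fixed weights and pre-norm keep the attention logits bounded, so a head cannot select positions sharply. We instead let the encoded input compensate for the mixing caused by attention.

**Labels.** Let $\Gamma=\Theta(\log^{1/10}n)$ be a power of two. A *channel* is a vector in $\{0,\dots,\Gamma-1\}^{100}$. There are $\Theta(\log^{10}n)>m$ channels.

After its six lowest bits, read four consecutive fields from the binary expansion of a position:

* an exponent $e=O(\log n)$, whose range includes $1,\dots,\lceil6\log n\rceil$;
* a sending channel $q'$;
* a receiving channel $q$;
* a threshold $v\in[0,N)$.

The position's *amplitude* is $2^{-e}$ if the position is a multiple of 64, and zero otherwise. Let $\Lambda$ be 64 times the number of pairs $(e,q')$. Complete labels repeat with period $\tilde O(N)=o(n)$.

**Attention.** Let $\zeta=\Theta(1/n)$ be a power of two, and put $\varepsilon=\zeta^6$ and $\gamma=\zeta^4$. By the four-square theorem, we can append four integers to $(q,q')$ to obtain a vector $f$ of norm $16\Gamma$. Exhaustive search finds them in time $o(\log n)$. The large part is $(f,f,-f,-f)/(32\Gamma\varepsilon)$.

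Use $q$ for the query and $q'$ for the key. For some $\beta=\Theta(\Gamma^{-2})$, the attention weight from $i$ to $j$ is $P(q_i,q'_j)(1+O(\varepsilon^2))$, where
$$P(q,q')=\exp(\beta\langle q,q'\rangle)/Z_q.$$
The normalizer $Z_q=\Theta(n)$ does not depend on the tokens.

The numerators form the 100-fold tensor power of a $\Gamma\times\Gamma$ Vandermonde matrix. That matrix has bounded entries, and its nodes are at least $\beta$ apart. By Cramer's rule, the entries of its inverse have magnitude at most $2^{O(\Gamma^2\log\Gamma)}=n^{o(1)}$. So $P$ is invertible, and the absolute row sums of $P^{-1}$ are at most $n^{1+o(1)}$.

**The encoded input.** We compute four integer vectors indexed by channels, with unused entries zero:

* $c_1$ lists the block sums of $x$;
* $c_2$ lists the $r$ addresses, where $\pi$ reads $y(x)$ in groups of $2b$ bits;
* $c_3$ holds the sum of the addressed table entries;
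* $c_4$ holds minus the parity of that sum in every channel.

The *sources* of $c_1$ are the bits of $x$. For $\ell\ge2$, the sources of $c_\ell$ are the bits $[c_{\ell-1}(q)\ge v]$, for $0\le v<N$. Each entry of $c_\ell$ is then a sum of functions of single entries of $c_{\ell-1}$. By telescoping, at every level we can write
$$c_\ell=\sum_{\text{sources }s}s\,W_s.$$
The vectors $W_s$ have entries of magnitude at most $N$. They do not depend on $x$, and for $\ell=1$ they do not depend on $z$.

The tokens are a blank and $(\ell,\pm)$ for $1\le\ell\le4$. For each source $s$, the entries of $\gamma P^{-1}W_s$ have magnitude below 1. Truncate entry $q'$ to $\lceil6\log n\rceil$ binary digits. For each nonzero digit $2^{-e}$, place a token $(\ell,\pm)$, with the sign of the entry, as follows.

* If $\ell\ge2$, use an unoccupied multiple of 64 in the second half of the string. Its label must be $(e,q',q,v)$, where $(q,v)$ names the source.
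* If $\ell=1$, use a new slot whose offset gives the fields $(e,q')$. Fill it with the Thue–Morse pattern on this token and the blank, so that its first position holds the token exactly when $s=1$.

All other positions are blank. This uses $\tilde O(L)\le n^{0.3}$ slots, and it is balanced.

Let $\Delta_j^\ell$ be the signed amplitude of position $j$ if it holds a level-$\ell$ token whose source is 1, and zero otherwise. There are at most $n$ truncated entries, so
$$\sum_jP(q,q'_j)\Delta_j^\ell=\gamma c_\ell(q)+O(n^{-5}).\tag{2}$$

**The layers.** Put $\theta_0=\zeta$, $\mu_\ell=\varepsilon\theta_{\ell-1}$ and $\theta_\ell=\varepsilon\gamma\mu_\ell/4$. We maintain that after layer $\ell\le4$, a register holds $\mu_\ell\Delta_j^\ell(1+O(\varepsilon^2))$.

The first layer obtains it from (1) for the tokens $(1,\pm)$, with $a=0$, $\theta=\theta_0$, and $t$ equal to $\theta_0$ times the amplitude. By (2), the head in layer $\ell+1$ writes
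$$a_i=4\theta_\ell\big(c_\ell(q_i)+o(1)\big).$$
Hence $a_i-4\theta_\ell v_i$ is at least $-\theta_\ell$ if $c_\ell(q_i)\ge v_i$, and at most $-2\theta_\ell$ otherwise.

For $\ell\le3$, apply (1) to this quantity for the tokens $(\ell+1,\pm)$, with $\theta=\theta_\ell$ and $t$ equal to $\theta_\ell$ times the amplitude. The signed sum is the next register. Every positional constant used is zero, a power of two, or a shift of $v_i$, and so is computable in time $O(\log n)$.

After layer five, output the sign of $a_n+2\theta_4$. It is positive exactly when $F(z,x)=1$. This completes Lemma 1. ∎
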